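# An information-theoretic triplet paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the twin paradox, the twin who stays at home ages more than the traveler, and she can also transmit more bits per second. We ask who is the better communicator when nobody stays at home. We use the Gaussian channel model of Jarett and Cover, with any number of identically equipped siblings moving with a common period in flat space-time. One sibling *beats* another if her capacity toward him exceeds his toward her at every signal-to-noise ratio (SNR). We show that this relation, unlike age, is not transitive. Every pattern of pairwise wins and losses occurs among siblings riding congruent circles at the same, arbitrarily small, speed. If speeds are unrestricted, every pattern occurs with any prescribed ratios of ages, and every victory of a moving twin belongs to a rock–paper–scissors cycle. At a fixed SNR we determine, up to its boundary, the set of all possible age ratios and pairwise capacities. Finally, a twin whose speed never exceeds $ac$ does at least as well as any other twin if she has $(1-a)^{-2}$ times his power, and this is the least factor valid for all trajectories and SNRs.

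*Keywords:* twin paradox, channel capacity, Doppler effect, intransitivity, tournaments

## I. Introduction

The capacity of a Gaussian channel is determined by power, bandwidth and noise [1]. Power and bandwidth are measured with clocks, so two observers with identical equipment need not be equally good at sending messages to each other. Relativity thus offers two ways of comparing travelers: by how much they age, and by how well they communicate.

Jarett and Cover [2] studied the second comparison and conjectured that a stationary twin is always more efficient than a traveling one. Kovačević, Pinelis and Kountouris [3] proved this for constant speed and sufficiently high power. Recently, Li, Chen, Uysal and Skoglund [4, Lemma 3] showed, for variable speed, that the traveler receives stochastically larger Doppler factors than the stationary twin. Their argument, applied on the transmitters' clocks, yields the conjectured capacity inequality at every power. Other extensions of the model, including eavesdroppers and repeaters, appear in [5–7].

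In these versions of the paradox the winner is both older and inertial. We ask which of the two properties is responsible, and whether communication ranks travelers at all. To our knowledge these questions have not been considered before.

*Results:* All our statements concern periodic motion with a common period in flat space-time. The main result is that there is no ranking. Every tournament is realized, at all SNRs simultaneously, by siblings with the same constant speed (Theorem 2). With unrestricted speeds the age ratios can be prescribed as well. At a fixed SNR so can all the pairwise capacities, provided each exceeds an explicit and unavoidable lower bound (Theorem 4).

We then determine what remains of the paradox. Theorem 7 gives the exact power handicap that compensates for moving under a speed limit. Theorem 8 shows that a victory lies on a cycle of length three if and only if the winner is not at rest. For two small constant speeds, Theorem 9 finds the ratio of speeds above which the slower twin is sure to have the higher capacity. At high SNR this ratio is $1+\sqrt2$.

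*Relevance and context:* Age is attached to a single worldline, whereas capacity is attached to a pair. Our results show that no number assigned to individual journeys, whether age, speed or acceleration, can predict the better communicator. They parallel McGarvey's theorem [8] that every tournament arises from majority voting. The proof of Theorem 4 borrows his device of one separate building block for each pair.

## II. Model description and problem formulation

We use the model of [2, 3], except that every observer may move. As observed in [3], the capacity formula properly refers to periodic motion, and the observers need not meet. We return to departures and reunions in Section VI.

### A. Moving siblings and the Doppler effect

Fix an inertial frame and put $c=1$. Rescaling space and time does not affect Doppler factors, so we take the period to be $1$. A *trajectory* is a continuous, piecewise smooth, $1$-periodic map $\mathbf x_i:\mathbb R\to\mathbb R^3$ whose velocity satisfies $\sup|\mathbf v_i|<1$. Two siblings are assumed to meet at most finitely many times per period. The clock rate of sibling $i$ and her *age* (proper time per period) are
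$$\rho_i(t):=\sqrt{1-|\mathbf v_i(t)|^2},\qquad T_i:=\int_0^1\rho_i(t)\,dt .$$
Put $\gamma_{ij}:=T_i/T_j$, and let $\mathbb E_i$ denote the average with respect to $\rho_i\,dt/T_i$.

A pulse emitted by $i$ at time $t$ reaches $j$ at the unique time $t'$ such that $t'-t=|\mathbf x_j(t')-\mathbf x_i(t)|$. The map $t\mapsto t'$ is increasing, bi-Lipschitz, and commutes with the shift by $1$. If $\mathbf n$ is the direction of the pulse, differentiation gives the Doppler factor
$$\alpha_{ij}(t):=\frac{\rho_i(t)\,dt}{\rho_j(t')\,dt'}=\frac{\rho_i(t)}{1-\mathbf n\cdot\mathbf v_i(t)}\cdot\frac{1-\mathbf n\cdot\mathbf v_j(t')}{\rho_j(t')}. \tag{1}$$
Null sets are ignored throughout, and $\sup$ of a Doppler factor means its essential supremum. The first expression in (1) gives the identity of [2],
$$\mathbb E_i[1/\alpha_{ij}]=1/\gamma_{ij}. \tag{2}$$

### B. Communication model

All siblings have the same average power $\overline P$, bandwidth $W$ and noise density $\eta$, and $\sigma:=\overline P/(\eta W)$ is the SNR. Trajectories are known in advance, there is no path loss, and each link is considered separately. The capacity from $i$ to $j$, in nats per unit of bandwidth and of the transmitter's time, is [2, 3]
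$$C_{ij}(\sigma):=\max\big\{\mathbb E_i\ln(1+\alpha_{ij}P)\;:\;P\geqslant0,\ \mathbb E_iP=\sigma\big\}. \tag{3}$$
The unique maximizer is the water-filling allocation $P=(\lambda-1/\alpha_{ij})^+$, where the *water level* $\lambda>\sigma$ is fixed by the constraint.

It is convenient to use the dual form of (3). Define
$$\psi(x):=\begin{cases}\ln x-1+1/x,&x\geqslant1,\\0,&0<x<1,\end{cases}\qquad \Psi_{ij}(\lambda):=\mathbb E_i\,\psi(\lambda\alpha_{ij}).$$
Since $\max_{P\geqslant0}\{\ln(1+\alpha P)-P/\lambda\}=\psi(\lambda\alpha)$, we have
$$C_{ij}(\sigma)=\min_{\lambda>0}\{\sigma/\lambda+\Psi_{ij}(\lambda)\}, \tag{4}$$
and the minimum is attained at the water level. The function $s\mapsto\psi(e^s)$ is convex and nondecreasing, and
$$|\psi(x)-\psi(y)|\leqslant|\ln x-\ln y|,\qquad \ln x-1\leqslant\psi(x)\leqslant(\ln x)^+ . \tag{5}$$

### C. The ranking problem

We say that $i$ *beats* $j$, and write $i\succ j$, if
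$$C_{ij}(\sigma)>C_{ji}(\sigma)\quad\text{for every }\sigma>0 .$$
Equivalently, $i$ spends less energy per bit than $j$ at every common power. A *tournament* is a choice of a winner in each pair of siblings. It is *realized* by a family of trajectories if each chosen winner beats the corresponding loser. We ask which tournaments can be realized, and with which ages.

We need three elementary facts. The bound in (a) is the familiar rate of channel inversion [9].

**Lemma 1.**

(a) *$C_{ij}(\sigma)\geqslant\ln(1+\gamma_{ij}\sigma)$, with equality if and only if $\alpha_{ij}$ is constant.*

(b) *$C_{ij}(\sigma)/\sigma\to\sup\alpha_{ij}$ as $\sigma\to0$.*

(c) *If $\alpha_{ji}\leqslant m$ and $\Psi_{ij}(\lambda)>\Psi_{ji}(\lambda)$ for all $\lambda\geqslant1/m$, then $i\succ j$.*

*Proof.* (a) By (2), the allocation $P=\gamma_{ij}\sigma/\alpha_{ij}$ is admissible. It achieves the stated rate, and it coincides with water-filling exactly when $\alpha_{ij}$ is constant.

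(b) The upper bound follows from $\ln(1+x)\leqslant x$. For the lower bound, spread the power evenly over the set where $\alpha_{ij}$ is within $\varepsilon$ of its supremum.

(c) Let $\lambda$ be the water level of the link from $i$ to $j$, so that $\Psi_{ij}(\lambda)>0$. If $\lambda<1/m$, then $\Psi_{ji}(\lambda)=0$. Hence $\Psi_{ij}(\lambda)>\Psi_{ji}(\lambda)$ in all cases, and (4) applies. ∎

We say that $i$ beats $j$ *with a margin* if, for some $m$,
$$\sup\alpha_{ji}<m\qquad\text{and}\qquad\inf_{\lambda\geqslant1/m}\big(\Psi_{ij}(\lambda)-\Psi_{ji}(\lambda)\big)>0 . \tag{6}$$
This property survives any perturbation that keeps $\sup\alpha_{ji}$ below $m$ and changes $\Psi_{ij}$ and $\Psi_{ji}$ by a sufficiently small amount, uniformly in $\lambda$.

## III. Proof of intransitivity: Constant-speed case

In this section all siblings move at the same speed $\beta\in(0,1)$, so they all have the same age. They ride congruent circles in a common plane:
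$$\mathbf x_i(t)=\mathbf z_i+\mathbf u(t-\phi_i),\qquad \mathbf u(\theta):=\frac{\beta}{2\pi}(\cos2\pi\theta,\ \sin2\pi\theta,\ 0). \tag{7}$$

**Theorem 2.** *For every $\beta\in(0,1)$, every tournament on $N$ siblings is realized by trajectories of the form (7).*

The mechanism is easiest to see for triplets.

**Remark 3.** Let $\mathbf z_1,\mathbf z_2,\mathbf z_3$ form an equilateral triangle of side $1/3$, and let $\phi_i=i/3$, with indices modulo $3$. The worldline of $i+1$ is the translate of the worldline of $i$ by the lightlike vector $(1/3,\mathbf z_{i+1}-\mathbf z_i)$. In other words, each triplet copies the motion of her predecessor at the moment she sees it. Therefore $\alpha_{i,i+1}\equiv1$.

The factor $\alpha_{i+1,i}$ is not constant. If it were, it would equal $1$ by (2), the delay $t'-t$ would be a constant $d$, and
$$|\mathbf z_i-\mathbf z_{i+1}+\mathbf u(\theta+d+\tfrac13)-\mathbf u(\theta)|=d\quad\text{for all }\theta .$$
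The vector $\mathbf u(\theta+d+\frac13)-\mathbf u(\theta)$ rotates uniformly, so it would have to vanish. This forces both $d+\frac13\in\mathbb Z$ and $d=\frac13$, which is impossible. Lemma 1(a) now gives
$$C_{i+1,i}(\sigma)>\ln(1+\sigma)=C_{i,i+1}(\sigma),$$
so $1\succ3\succ2\succ1$. ▲

*Proof of Theorem 2.* We arrange that each winner copies, almost exactly, all the siblings she is to beat.

Choose distinct points $\mathbf y_1,\dots,\mathbf y_N$ in the plane whose distances $d_{ij}$, $i<j$, are linearly independent over $\mathbb Q$. Almost every choice works. Indeed, a nontrivial integer combination of the distances is real-analytic on the connected set of configurations of distinct points. It is not identically zero, because it fails to be differentiable where exactly one pair with a nonzero coefficient merges. Its zero set is therefore null.

Put $\phi_i=i/(2N)$ and $\mathbf z_i=s\mathbf y_i$. Kronecker's theorem [10, Thm. 444] states that, for rationally independent $d_{ij}$ and any $s_0$, the vectors $(sd_{ij})_{i<j}$ with $s>s_0$ are dense modulo $1$. We can thus let $s\to\infty$ along a sequence for which
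$$sd_{ij}\to\phi_i-\phi_j\pmod 1\quad\text{whenever $i$ is to beat $j$}. \tag{8}$$

Consider a pulse from any sibling $k$ to another sibling $l$. Write
$$\theta=t-\phi_k,\qquad\theta'=t'-\phi_l,\qquad\mathbf e=\frac{\mathbf y_l-\mathbf y_k}{d_{kl}},\qquad F(\theta):=\theta-\mathbf e\cdot\mathbf u(\theta).$$
Then $F'\geqslant1-\beta$ and $F(\theta+1)=F(\theta)+1$. Expanding the distance traveled by the pulse and using (1), we get, uniformly in $\theta$,
$$F(\theta')=F(\theta)+sd_{kl}+\phi_k-\phi_l+O(1/s),\qquad \alpha_{kl}=\frac{F'(\theta')}{F'(\theta)}+O(1/s).$$
Hence $\alpha_{kl}$ converges uniformly to $d\theta/d\theta'$, where now $F(\theta')=F(\theta)+\Delta_{kl}$ and $\Delta_{kl}$ is the limit of $sd_{kl}+\phi_k-\phi_l$ modulo $1$.

Suppose that $i$ is to beat $j$. By (8), $\Delta_{ji}=0$, so $\alpha_{ji}\to1$. On the other hand, $\Delta_{ij}=(i-j)/N\notin\mathbb Z$, and the limit $\alpha$ of $\alpha_{ij}$ is not constant. Otherwise $\theta'-\theta$ would be a constant $d$, and $F(\theta+d)-F(\theta)=\Delta_{ij}$ for all $\theta$. Since $\mathbf e\cdot\mathbf u$ is a nonzero sinusoid, this would give $\Delta_{ij}=d\in\mathbb Z$.

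It remains to check that the limiting factors satisfy (6). By (2), $\mathbb E[1/\alpha]=1$, so we can choose $1<m<\sup\alpha$. The function $z\mapsto\psi(\lambda/z)$ is convex, and strictly convex on $(0,\lambda]$. For $\lambda\geqslant1/m$, the nonconstant variable $1/\alpha$ falls below $\lambda$ with positive probability. Jensen's inequality therefore gives
$$\mathbb E\,\psi(\lambda\alpha)-\psi(\lambda)>0 .$$
The left-hand side is continuous in $\lambda$ and constant for large $\lambda$, so its infimum over $\lambda\geqslant1/m$ is positive. By (5), uniform convergence of the Doppler factors implies uniform convergence of the functions $\Psi$. Thus (6) holds for all pairs once $s$ is far enough along the sequence. ∎

These victories have a margin, so they survive small changes of the radii. The *order* of the ages can therefore be prescribed independently of the tournament, still at arbitrarily small constant speeds.

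## IV. Ages and capacities: Variable-speed case

We next prescribe the age ratios themselves. It turns out that Lemma 1(a) is the only relation between ages and capacities, apart from what may happen in its cases of equality.

**Theorem 4.** *Let $S_1,\dots,S_N$ be arbitrary positive numbers.*

(a) *Given $\sigma>0$ and numbers $c_{ij}>\ln(1+\sigma S_i/S_j)$, $i\ne j$, there are trajectories with $\gamma_{ij}=S_i/S_j$ and $C_{ij}(\sigma)=c_{ij}$ for all $i\neq j$.*

(b) *Every tournament is realized by trajectories with $\gamma_{ij}=S_i/S_j$ for all $i\ne j$.*

We first show that Doppler factors can imitate likelihood ratios.

**Lemma 5.** *Let $p_1,\dots,p_N$ be positive $1$-periodic step functions, each with integral $1$ over a period. For every positive integer $L$ there are trajectories such that $\gamma_{ij}=S_i/S_j$, the average $\mathbb E_i$ has density $p_i$, and*
$$\alpha_{ij}(t)=\gamma_{ij}\frac{p_i(t)}{p_j(t^*)}\big(1+O(1/L)\big),\qquad t^*=t+O(1/L), \tag{9}$$
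*with absolute implied constants.*

*Proof.* Choose $K>0$ with $KS_ip_i<1$ for all $i$. Let sibling $i$ move with clock rate $\rho_i=KS_ip_i$ on a horizontal circle centered at $(0,0,iL)$, whose circumference is the distance she covers in one period. Then $T_i=KS_i$. All radii are below $1/(2\pi)$, so a pulse from $i$ to $j$ has delay $|i-j|L+O(1/L)$, and $\mathbf n\cdot\mathbf v=O(1/L)$ at both of its ends. Since $L$ is an integer, (9) follows from (1). ∎

**Remark 6.** In the limit $L\to\infty$, and for $\sigma$ large enough that transmission never stops, (3) becomes
$$C_{ij}(\sigma)=\ln(1+\gamma_{ij}\sigma)+D_{\mathrm{KL}}(p_i\,\|\,p_j).$$
The ages enter only through the first term. The proof below exploits the fact that the $N(N-1)$ divergences can be adjusted independently. ▲

*Proof of Theorem 4.* Fix $H>0$ and parameters $h_{ij}\in[0,H]$, $i\ne j$. For small $\delta>0$, choose disjoint closed intervals $I_{ij}\subset(0,1)$ of length $\delta^2$, one for each ordered pair. Define periodic weights by
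$$w_i=1/\delta\quad\text{and}\quad w_j=e^{-h_{ij}/\delta}\qquad\text{on }I_{ij},$$
with all other values equal to $1$. Then $\int_0^1w_i=1+O(\delta)$. Apply Lemma 5 to $p_i:=w_i/\int_0^1w_i$, with $K$ independent of $h=(h_{ij})$. We always choose $\delta$ first and then $L$ sufficiently large. Implied constants do not depend on $\delta$, $L$, $h$ or $\lambda$.

We claim that, for every fixed $\lambda_0>0$,
$$\Psi_{ij}(\lambda)=\psi(\gamma_{ij}\lambda)+h_{ij}+O\big(\delta\ln\tfrac1\delta\big)\qquad\text{for all }\lambda\geqslant\lambda_0 . \tag{10}$$
By (5) and (9), replacing $\alpha_{ij}$ with $\gamma_{ij}w_i/w_j$ changes $\Psi_{ij}$ by $O(\delta)$ when $L$ is large. It remains to evaluate
$$\int_0^1p_i\,\big[\psi(\gamma_{ij}\lambda w_i/w_j)-\psi(\gamma_{ij}\lambda)\big]\,dt .$$
The bracket vanishes outside the chosen intervals and is bounded in modulus by $|\ln(w_i/w_j)|$. There are three kinds of intervals.

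1. The interval $I_{ij}$ has $p_i$-mass $\delta+O(\delta^2)$. By (5) the bracket equals $h_{ij}/\delta+O(\ln\frac1\delta)$ there.
2. An interval $I_{ik}$ with $k\ne j$ has mass $O(\delta)$, and the bracket is at most $\ln\frac1\delta$.
3. Every other interval has mass $O(\delta^2)$, and the bracket is $O(1/\delta)$.

Adding these contributions proves (10).

(a) Put $h^*_{ij}:=c_{ij}-\ln(1+\gamma_{ij}\sigma)>0$, and take $H>\max h^*_{ij}$. Water levels exceed $\sigma$, so (4) and (10) with $\lambda_0=\sigma$ give
$$\Phi_{ij}(h):=C_{ij}(\sigma)-\ln(1+\gamma_{ij}\sigma)=h_{ij}+O\big(\delta\ln\tfrac1\delta\big).$$
For fixed $\delta$, $K$ and $L$, the map $\Phi$ is continuous. Indeed, along a convergent sequence of parameters, the densities and the logarithms of the Doppler factors converge boundedly almost everywhere, and (4) and (5) apply. For small $\delta$, the map $h\mapsto h^*+h-\Phi(h)$ sends the cube $[0,H]^{N(N-1)}$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(h)=h^*$.

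(b) Put $G:=2\max_{k,l}S_k/S_l$ and $H:=2\ln G+1$. Whenever $i$ is to beat $j$, set $h_{ij}=H$ and $h_{ji}=0$. We verify Lemma 1(c) for such a pair with $m:=Ge^{H/\delta}$. For $\lambda\geqslant1/G$, (5) and (10) give
$$\Psi_{ij}(\lambda)-\Psi_{ji}(\lambda)\geqslant H-2\ln G-O\big(\delta\ln\tfrac1\delta\big)>0 .$$

For smaller $\lambda$ we use (9), which gives $\alpha_{ji}(t)\leqslant Gw_j(t)/w_i(t^*)$. When $L$ is large, $t$ and $t^*$ cannot lie in two different chosen intervals. If $w_i(t^*)<1$, then $t^*\in I_{ki}$ for some $k\ne j$, and hence $w_j(t)=1$. Consequently $\alpha_{ji}\leqslant G$ outside two sets. The first has probability $O(\delta^2)$, and on it $\alpha_{ji}\leqslant m$. The second has probability $O(\delta)$, and on it $\alpha_{ji}\leqslant G/\delta\leqslant m$.

Let $1/m\leqslant\lambda\leqslant1/G$, and put $s:=\ln(\lambda m)\in[0,H/\delta]$. By (5),
$$\Psi_{ji}(\lambda)\leqslant O(\delta^2)\,s+O(\delta)\big(s-\tfrac H\delta+\ln\tfrac1\delta\big)^+\leqslant O\big(\delta^2\ln\tfrac1\delta\big)\,s .$$
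In the last step we bounded a convex function of $s$ by its chord over $[0,H/\delta]$. In the other direction, $\alpha_{ij}\geqslant e^{H/\delta}/(G\delta)$ on a subset of $I_{ij}$ of probability at least $\delta/2$. Therefore
$$\Psi_{ij}(\lambda)\geqslant\frac\delta2\Big(s+\ln\frac1{G^2\delta}-1\Big)>\frac{\delta s}2\geqslant\Psi_{ji}(\lambda)$$
for small $\delta$. This completes the proof. ∎

## V. What remains of the twin paradox

Theorem 4 shows that being older, by however large a factor, does not ensure victory. We now quantify the advantage of being at rest, or nearly so. The indices $A$, $B$, $C$ stand for Alice, Bob and Carol.

### A. The price of moving

**Theorem 7.** *Suppose that Alice's speed never exceeds $a\in[0,1)$, and let $\kappa:=(1-a)^{-2}$. Then, for every trajectory of Bob and every $\sigma>0$,*
$$C_{AB}(\kappa\sigma)\geqslant C_{BA}(\sigma). \tag{11}$$
*No smaller constant has this property for all such pairs of trajectories and all $\sigma$. If Alice is at rest and Bob is not, then $A\succ B$.*

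The two-step scheme of the proof, a pointwise comparison followed by a change of clock, is that of [4, Lemma 3], where $a=0$. The new ingredients are the pointwise bound for a moving Alice and its sharpness.

*Proof.* Consider an event on Bob's worldline at which his velocity is $\mathbf v$. A pulse that left Alice at time $t_-$ arrives there in direction $\mathbf n$, after covering a distance $r$. Bob's own pulse leaves in direction $\mathbf n'$, covers a distance $r'$, and reaches Alice at time $t_+=t_-+r+r'$. Let $X$ and $Y$ be the Doppler factors of the incoming and the outgoing pulse. By (1),
$$\frac YX=\frac{1-|\mathbf v|^2}{(1-\mathbf n\cdot\mathbf v)(1-\mathbf n'\cdot\mathbf v)}\cdot\frac{1-\mathbf n\cdot\mathbf v_A(t_-)}{\rho_A(t_-)}\cdot\frac{1-\mathbf n'\cdot\mathbf v_A(t_+)}{\rho_A(t_+)}. \tag{12}$$
Each of the last two factors is at most $\sqrt{(1+a)/(1-a)}$. By Lorentz invariance of the product of $(1,\mathbf n)$ and $(1,\mathbf n')$, the first factor equals
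$$\frac{1-\cos\vartheta}{1-\mathbf n\cdot\mathbf n'},$$
where $\vartheta$ is the angle between the two pulses in Bob's rest frame. The speed limit gives $|r\mathbf n+r'\mathbf n'|\leqslant a(r+r')$, and hence
$$2rr'(1-\mathbf n\cdot\mathbf n')\geqslant(1-a^2)(r+r')^2\geqslant4(1-a^2)rr' .$$
So the first factor is at most $1/(1-a^2)$, and $Y\leqslant\kappa X$.

Along the incoming pulses, Alice's clock advances $X$ times as fast as Bob's. Since $X$ and $\psi(\kappa\lambda X)$ are nonnegatively correlated,
$$\Psi_{AB}(\kappa\lambda)=\frac{\mathbb E_B[X\psi(\kappa\lambda X)]}{\mathbb E_BX}\geqslant\mathbb E_B\,\psi(\kappa\lambda X)\geqslant\mathbb E_B\,\psi(\lambda Y)=\Psi_{BA}(\lambda). \tag{13}$$
Now (11) follows from (4).

Suppose that $a=0$ and that Bob moves, and let $\lambda$ be Alice's water level, so that $\Psi_{AB}(\lambda)>0$. If $X$ is not constant, the first inequality in (13) is strict. If it is constant, then $X=\gamma_{AB}>1$ and $\mathbb E_B[1/Y]=\gamma_{AB}>1/X$, so the second inequality is strict. Thus $A\succ B$.

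We turn to sharpness. For $a=0$, two twins at rest suffice. Otherwise fix $0<w<a$ and unit vectors with $|\mathbf n+\mathbf n'|=2w$, so that $1-\mathbf n\cdot\mathbf n'=2(1-w^2)$. Let Alice pass through $-\mathbf n/4$ at time $-1/4$ with velocity $-a\mathbf n$, and through $\mathbf n'/4$ at time $1/4$ with velocity $-a\mathbf n'$. She keeps these velocities for short intervals around those times and travels uniformly between the intervals. Since $w<a$, this respects the speed limit.

Bob rests at the origin, except for a dash during $[0,\varepsilon]$ with velocity $\mathbf v=\delta\mathbf n+(1-\delta)\mathbf n'$, followed by a return at speed $1/2$. Outside the dash, $X$ and $Y$ are bounded independently of $\delta$ and $\varepsilon$. At the start of the dash, $X\to\infty$ as $\delta\to0$. Moreover $\vartheta=\pi$ there, because $(1,\mathbf v)$ is a positive combination of $(1,\mathbf n)$ and $(1,\mathbf n')$. Fixing a small $\delta$ and letting $\varepsilon\to0$, we obtain from (12)
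$$\frac{\sup Y}{\sup X}\to\frac1{1-w^2}\cdot\frac{1+a}{1-a}.$$
The right-hand side tends to $\kappa$ as $w\to a$. By Lemma 1(b), any constant smaller than $\kappa$ fails in (11) for one of these pairs at small $\sigma$. ∎

### B. Every victory of a traveler lies on a cycle

By Theorem 7, nobody beats a sibling at rest. For any other sibling the situation is as different as possible.

**Theorem 8.** *Let Alice and Bob have different trajectories, and suppose that Bob is not at rest. Then Carol has a trajectory such that $A\succ C\succ B$. In particular, a victory $B\succ A$ lies on a cycle of length three if and only if Bob is not at rest.*

*Proof.* Carol will be at rest, except for a brief dash along one of Bob's light rays. Choose her resting point $\mathbf o$ so that:

1. it is so distant that any two directions from points of the two trajectories to points within distance $1$ of $\mathbf o$ form an acute angle;
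2. at some time $t_0$, the pulses from Alice and Bob arrive at $\mathbf o$ in different directions $\mathbf n_A\neq\mathbf n_B$;
3. it lies on no tangent line of Bob's trajectory, one-sided tangents included.

To find such a point, take $t$ with $\mathbf x_A(t)\ne\mathbf x_B(t)$. Any remote point equidistant from these two positions has the first two properties, and so do all nearby points. The third property excludes only a null set.

First, an observer $O$ at rest at $\mathbf o$ beats Bob with a margin. With $O$ in place of Alice, (12) reads
$$\frac YX=\frac{1-|\mathbf v|^2}{1-(\mathbf n\cdot\mathbf v)^2}\leqslant1 .$$
Consider a point where $Y$ attains its supremum, possibly as a one-sided limit. If $\mathbf v\ne0$ there, then $Y<X$ by property 3. If $\mathbf v=0$, then $Y=1<\gamma_{OB}=\mathbb E_BX$. In both cases there is an $m$ with $\sup Y<m<\sup X$. By (13),
$$\Psi_{OB}(\lambda)-\Psi_{BO}(\lambda)\geqslant\mathbb E_B[\psi(\lambda X)-\psi(\lambda Y)].$$
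The right-hand side is positive at $\lambda=1/m$. It is nondecreasing in $\lambda$ because $\psi(e^s)$ is convex. This proves (6).

Now let Carol leave $\mathbf o$ at time $t_0$ with velocity $(1-\delta)\mathbf n_B$, keep it for a time $\varepsilon$, and return at speed $\sqrt\varepsilon$. Here $\varepsilon$ and $\delta$ are small. The constants implied by $O(\cdot)$, and by $\asymp$ (equality up to bounded factors), depend on neither. During the dash $\rho_C\asymp\sqrt\delta$, and (1) gives the following estimates.

*Carol's pulses.* They satisfy $\mathbf n\cdot\mathbf v_C<0$ by property 1. Hence $\alpha_{CA},\alpha_{CB}\asymp\sqrt\delta$, during a time $O(\varepsilon\sqrt\delta)$ on her clock.

*Bob's pulses.* Carol stays within distance $\delta$ of the pulse of Bob that passed $\mathbf o$ at $t_0$. Away from his trajectory, the arrival direction is a Lipschitz function of the event of reception. Therefore $\mathbf n=\mathbf n_B+O(\delta)$ and $1-\mathbf n\cdot\mathbf v_C\asymp\delta$. Hence $\alpha_{BC}\asymp\sqrt\delta$, during a time $O(\varepsilon\delta)$ on his clock.

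*Alice's pulses.* Their directions are close to $\mathbf n_A$, so $1-\mathbf n\cdot\mathbf v_C\asymp1$ by property 2. Hence $\alpha_{AC}\asymp1/\sqrt\delta$, during a time $\asymp\varepsilon$ on her clock.

Outside the dash, all four Doppler factors lie in a fixed interval $[1/M,M]$. The return occupies a time $O(\sqrt\varepsilon)$ on each clock, and during it $\alpha_{BC}=\alpha_{BO}+O(\sqrt\varepsilon)$ at equal emission times. Consequently $\sup\alpha_{BC}<m$ when $\varepsilon$ and $\delta$ are small.

By (5), $\Psi(\lambda)-\psi(\lambda)$ is the average of a quantity bounded in modulus by $|\ln\alpha|$. Since $\sqrt\delta\ln\frac1\delta$ is bounded, the estimates above give
$$\Psi_{CB}-\Psi_{OB}=O(\sqrt\varepsilon),\qquad\Psi_{BC}-\Psi_{BO}=O(\sqrt\varepsilon),$$
uniformly in $\lambda$ and $\delta$. We can therefore fix $\varepsilon$ so that $C\succ B$ for all small $\delta$.

Finally, let $\delta\to0$. Then $\alpha_{CA}\leqslant M$ everywhere, while $\mathbb E_A\ln\alpha_{AC}\to\infty$. For small $\delta$ and all $\lambda\geqslant1/M$, (5) yields
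$$\Psi_{AC}(\lambda)\geqslant\ln\lambda+\mathbb E_A\ln\alpha_{AC}-1>\ln(\lambda M)\geqslant\Psi_{CA}(\lambda).$$
So $A\succ C$ by Lemma 1(c). ∎

### C. Two constant speeds

The setting of [3] has the constant speeds $0$ and $\beta$. When both twins move slowly at constant speeds, the worst case for the slower twin can be found to leading order.

**Theorem 9.** *Let $0\leqslant a\leqslant b$, $0<b\leqslant1/4$ and $\sigma\geqslant5b$. Over all pairs of trajectories on which Alice has constant speed $a$ and Bob has constant speed $b$,*
$$\inf\big(C_{AB}(\sigma)-C_{BA}(\sigma)\big)=\frac{\sigma}{1+\sigma}(b^2-a^2)-2ab+O(b^3), \tag{14}$$
*with an absolute implied constant.*

*Proof.* By (1), each $1/\alpha_{ij}$ lies between $(1-b)/(1+b)$ and $(1+b)/(1-b)$. This interval is shorter than $5b$, so water-filling uses the whole period. Expanding the logarithm around the mean (2), and using $\gamma_{ij}=1+O(b^2)$, we get
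$$\begin{aligned}C_{ij}(\sigma)&=\mathbb E_i\ln\alpha_{ij}+\ln(\sigma+1/\gamma_{ij})\\&=\ln(1+\gamma_{ij}\sigma)+\frac12\int_0^1(1/\alpha_{ij}-1)^2\,dt+O(b^3).\end{aligned} \tag{15}$$
Since $\ln\gamma_{AB}=\frac12(b^2-a^2)+O(b^4)$, the logarithms in the second line contribute $\frac\sigma{1+\sigma}(b^2-a^2)+O(b^4)$ to $C_{AB}-C_{BA}$.

Let $\mathbf e(t)$ be the unit vector from Alice to Bob at time $t$, and put $f:=\mathbf e\cdot\mathbf v_A$ and $g:=\mathbf e\cdot\mathbf v_B$. Let $t'$ and $t''$ be the arrival times of the pulses sent at time $t$ by Alice and by Bob, respectively. While a pulse covers a distance $r$, each twin moves by at most $br$. Hence the direction of Alice's pulse is within $O(b)$ of both $\mathbf e(t)$ and $\mathbf e(t')$. The same holds for Bob's pulse with $-\mathbf e(t)$ and $-\mathbf e(t'')$. By (1),
$$\frac1{\alpha_{AB}(t)}-1=g(t')-f(t)+O(b^2),\qquad\frac1{\alpha_{BA}(t)}-1=g(t)-f(t'')+O(b^2).$$
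Both $dt'/dt$ and $dt''/dt$ equal $1+O(b)$, so the terms in $f^2$ and $g^2$ cancel between the two links up to $O(b^3)$. The integrals in (15) therefore contribute
$$\int_0^1\big(g(t)f(t'')-f(t)g(t')\big)\,dt+O(b^3). \tag{16}$$
As $|f|\leqslant a$ and $|g|\leqslant b$, the integral in (16) is at least $-2ab$.

To attain this value, place the twins on a line, starting at $0$ and $1/4$. Give them the velocities $f(t)=a\,q(t)$ and $g(t)=b\,q(t-\frac14)$, where $q(t):=\operatorname{sgn}\sin2\pi t$. They never meet, and both delays are $\frac14+O(b)$. Outside a set of measure $O(b)$ we have $f(t)g(t')=ab$ and $g(t)f(t'')=-ab$. So (16) equals $-2ab+O(b^3)$. ∎

Now fix $\sigma$ and the ratio $b/a$, and let the speeds be sufficiently small. By (14), Alice has the higher capacity for all pairs of trajectories if
$$\frac ba>1+\frac1\sigma+\sqrt{1+\Big(1+\frac1\sigma\Big)^2},$$
and Bob has the higher capacity for some pair if the inequality is reversed. The threshold decreases to $1+\sqrt2$ as $\sigma\to\infty$.

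## VI. Concluding remarks

The siblings in Theorems 2 and 4 follow closed trajectories that need not pass through a common point. To obtain a departure and a reunion, let them start from one point, follow these trajectories for $R$ periods, and return, with the outward and homeward legs independent of $R$. In Theorem 2 the legs can be given equal lengths and traveled at speed $\beta$. The legs affect a fraction $O(1/R)$ of the pulses, and the Doppler factors remain bounded away from $0$ and $\infty$. By (4) and (5), all capacities change by $O(1/R)$, as do the age ratios. For large $R$ the prescribed tournament therefore persists on any given compact range of SNRs in $(0,\infty)$. This argument does not give all SNRs simultaneously for such journeys.

Several questions remain open. The examples showing that Theorem 7 is sharp have low SNR, and we do not know the best handicap at a fixed $\sigma$. The threshold in Theorem 9 is determined only in the limit of small speeds. Finally, the proof of Theorem 4 uses speeds extremely close to that of light. Under a speed limit, Theorem 7 ties each $C_{ij}$ to $C_{ji}$, and it would be interesting to describe the resulting set of ages and capacities, even for two siblings.
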